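\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Ideal Preconditioning of Langevin Dynamics\\ in Relative Entropy and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics can be accelerated by a position-dependent diffusion matrix. When the mean trace of this matrix is limited to the total variance of the target, the best spectral gap is known to be one. A spectral gap gives no uniform contraction in relative entropy or total variation, and we determine what preconditioning can achieve in these two senses. For every smooth positive density of finite variance in dimension at least two, we construct a diffusion matrix under which every $f$-divergence contracts by the factor $(1+\varepsilon)e^{-(1-\varepsilon)t}$, from every initialization. The limiting factor $e^{-t}$ is optimal for every target in total variation, and minimax optimal in relative entropy. Removing the prefactor requires a log-Sobolev inequality, whose optimal constant we also characterize. It is finite exactly when $|X|^2\log(1+|X|)$ is integrable, and we find its worst-case order for every covariance spectrum. For light-tailed isotropic targets, the best worst-case rate without a prefactor has order $1/d$.
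\end{abstract}

\section{Introduction}
A basic task in Bayesian learning and generative modeling is to sample from a distribution $\mu$ on $\R^d$ with density $p$. Many samplers are derived from the preconditioned Langevin dynamics
\begin{equation}
\label{eq:sde}
dX_t=\big(W\nabla\log p+\nabla\cdot W\big)(X_t)\,dt+\sqrt{2W(X_t)}\,dB_t,
\end{equation}
where $W(x)$ is a positive definite \textit{diffusion matrix} \citep{girolami,ma,chewi}. The choice of $W$ leaves the stationary distribution unchanged, but it can greatly change the speed of convergence.

Multiplying $W$ by a constant only rescales time, so a search for the best $W$ needs a normalization. \citet{cui} proposed the budget
\begin{equation}
\label{eq:budget}
\E_\mu[\tr W]\le \tr\operatorname{Cov}(\mu).
\end{equation}
Under a regularity assumption, they showed that the largest spectral gap within this budget equals one, whatever the dimension and however multimodal the target. Their optimal matrix is the Stein kernel that \citet{fathi} built from the moment map.

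A spectral gap controls the $\chi^2$-divergence, which is often exponentially large in $d$, or infinite, at initialization. One would rather control relative entropy or total variation. For log-concave targets, the moment-map metric has Bakry--\'Emery curvature at least $1/2$ \citep{kolesnikov,klartag}, so relative entropy decays as $e^{-t}$. To our knowledge, it has remained open whether any diffusion matrix within the budget gives a dimension-free guarantee of this kind for general targets.

We answer this question in both of its natural forms. The bound $e^{-t}$ can be approached arbitrarily closely for every target in dimension $d\ge2$, even in total variation from the worst starting point. A dimension-free log-Sobolev inequality, which is the usual way to prove entropy decay, is in general impossible for every choice of $W$.

\paragraph{Related Work}
\citet{lelievre} maximized the spectral gap on the torus under other normalizations, and \citet{baptista} proposed a computable substitute for the optimal metric. The analogous problem on graphs, together with its dual, is due to \citet{sun}. These works concern the spectral gap. Criteria for a log-Sobolev inequality with a given weight appear in \citet{bobkov} and \citet{cattiaux}, whereas we optimize over the weight.

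In homogenization theory, thin conducting fibers are known to turn three-dimensional diffusion energies into nonlocal ones in the sense of Mosco convergence \citep{camar}. Our construction uses a related effect. Mosco convergence does not control all starting points, however, and we also need the exact cost and the case $d=2$. We obtain these by prescribing a Lyapunov function and solving for the diffusion matrix.

\paragraph{Summary of Contributions}
Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of the covariance of $\mu$.
\begin{enumerate}
\item For $d\ge2$ and every $\varepsilon>0$, we construct a smooth $W$ obeying \eqref{eq:budget} that contracts every $f$-divergence by $(1+\varepsilon)e^{-(1-\varepsilon)t}$ (Theorem~\ref{thm:main}). Finite variance is the only quantitative assumption.
\item We show that the optimal contraction factor at time $t$ is exactly $e^{-t}$, for each target in total variation and for the worst target in relative entropy (Theorem~\ref{thm:optimal}).
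\item We express the least cost of a log-Sobolev inequality exactly, as a supremum of mutual information over Fisher information (Theorem~\ref{thm:dual}).
\item We bound this cost by a universal multiple of $\sum_k k\lambda_k+\Ent_\mu(|x|^2)$ and show that both terms are necessary (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The corresponding cost of a Poincar\'e inequality is $\sum_k\lambda_k$.
\end{enumerate}

\paragraph{Organization of Paper}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:contraction} treats contraction and Section~\ref{sec:lsi} treats the log-Sobolev inequality. Appendix~\ref{app} contains the proofs.

\section{Preconditioned Langevin Dynamics}
\label{sec:background}
The following assumption is in force throughout. The centering involves no loss of generality.

\begin{assumption}[Target]
\label{as:target}
The distribution $\mu$ has a smooth positive density $p$ on $\R^d$, mean zero, and finite covariance $\Sigma$. We write $V=\tr\Sigma$.
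\end{assumption}

\begin{definition}[Admissible Diffusion Matrix]
A diffusion matrix is a smooth map $W$ from $\R^d$ to the positive definite $d\times d$ matrices. Its cost is $\E_\mu[\tr W]$. It is admissible if its cost is at most $V$.
\end{definition}

The dynamics \eqref{eq:sde} has semigroup $P_t$, with generator and Dirichlet form
\[
Lf=p^{-1}\nabla\cdot(pW\nabla f),\qquad \cE(f,g)=\int\nabla f^TW\nabla g\,d\mu .
\]
We write $\Ent_\mu(g)=\E_\mu[g\log g]-\E_\mu[g]\log\E_\mu[g]$, and from now on $B_r$ is the closed ball of radius $r$ about the origin.

\begin{definition}[Contraction Coefficients]
For a diffusion matrix $W$ of finite cost, let
\[
\eta_W(t)=\sup_{x,x'}\TV\big(P_t(x,\cdot),P_t(x',\cdot)\big),\qquad
\eta^{\KL}_W(t)=\sup_{0<\KL(\nu\|\mu)<\infty}\frac{\KL(\nu P_t\|\mu)}{\KL(\nu\|\mu)} .
\]
\end{definition}

The first quantity is the Dobrushin coefficient. It is submultiplicative in $t$. It also controls every $f$-divergence $D_f$ \citep{cohen,delmoral}: for all distributions $\nu,\nu'$,
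\begin{equation}
\label{eq:sdpi}
D_f(\nu P_t\|\nu'P_t)\le\eta_W(t)\,D_f(\nu\|\nu').
\end{equation}
The budget places a limit on how small it can be.

\begin{lemma}[Speed Limit]
\label{lem:basic}
If $W$ has finite cost, then \eqref{eq:sde} does not explode and is reversible with respect to $\mu$, and every smooth $f\in L^2(\mu)$ with $\cE(f,f)<\infty$ lies in the domain of the Dirichlet form. If $W$ is admissible, then
\begin{equation}
\label{eq:speed}
\sum_{i=1}^d\int x_i\,P_tx_i\,d\mu\ge Ve^{-t}\qquad\text{and}\qquad\eta_W(t)\ge e^{-t}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Optimization of the Diffusion Matrix: Contraction}
\label{sec:contraction}
Consider the jump process that waits for an exponential time of mean one and then draws a fresh sample from $\mu$. Its Dobrushin coefficient is $e^{-t}$. We build an admissible diffusion that forgets its starting point almost as quickly.

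\subsection{Construction of the Diffusion Matrix}
We first choose a function $\varphi$, which plays the role of the expected time to reach a small ball at the origin. We then solve for a $W$ that gives $L\varphi$ the desired values. The algebraic step is the one that turns a vector field with a strict Lyapunov function into a gradient field \citep{barta}.

\begin{lemma}[Matrix with a Prescribed Flux]
\label{lem:matrix}
On an open set, let $\varphi$ and $\beta>0$ be smooth functions, and let $J$ be a smooth vector field with $J\cdot\nabla\varphi>0$. Then
\begin{equation}
\label{eq:matrix}
M=\frac{JJ^T}{J\cdot\nabla\varphi}+\beta\Big(I-\frac{\nabla\varphi\nabla\varphi^T}{|\nabla\varphi|^2}\Big)
\end{equation}
is smooth and positive definite, $M\nabla\varphi=J$, and $\tr M=|J|^2/(J\cdot\nabla\varphi)+(d-1)\beta$.
\end{lemma}
\begin{proof}
Both terms are positive semidefinite. The null space of the second is spanned by $\nabla\varphi$, and the first is positive in that direction. The identities follow by substitution.
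\end{proof}

The next lemma is a drift and regeneration argument in the style of \citet{meyn}. What makes it sharp is that $\varphi$ is almost constant in $L^2(\mu)$. This forces a process started in the small ball to reach equilibrium almost immediately.

\begin{lemma}[Regeneration]
\label{lem:regen}
Let $0<a\le\delta\le1/4$. Let $W$ have finite cost, and let $\varphi$ be smooth with $\cE(\varphi,\varphi)<\infty$. Suppose that
\[
\nabla\cdot(pW\nabla\varphi)=\rho-\sigma,
\]
where $\rho,\sigma\ge0$ are continuous and have the same integral $m$, and that:
\begin{enumerate}
\item $0\le\varphi\le1+\delta$ and $\Var_\mu(\varphi)\le\delta^2$;
\item $m\le1+\delta$, $\sigma\ge p$ everywhere, and $\sigma\ge p/\delta$ on $\{\varphi<1\}$;
\item $\rho$ vanishes outside $B_{\delta a}$, and $pW=a^{1-d}I$ on $B_a$.
\end{enumerate}
Then $\eta_W(t)\le e^{-t}+C\sqrt\delta$ for all $t\ge0$, where $C$ depends only on $\mu$.
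\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

To apply the two lemmas, we need a flux $J$ that carries unit mass from the origin to $\mu$ along paths on which $\varphi$ increases. A straight path to $x$ costs $|x|^2$ if $\varphi$ rises linearly along it from $0$ to $1$, and these costs average to exactly $V$. Yet $\varphi$ must be close to $1$ on almost all of the mass. We meet both requirements by cutting many thin radial valleys into a plateau of height one. Each path climbs slowly inside a valley and leaves it near its destination.

\begin{theorem}[Ideal Preconditioning]
\label{thm:main}
Let $d\ge2$ and $\varepsilon\in(0,1)$. There is an admissible $W$ such that
\[
\eta_W(t)\le(1+\varepsilon)e^{-(1-\varepsilon)t}\qquad\text{for all }t\ge0 .
\]
Every $f$-divergence contracts by the same factor. In particular, for all $\nu$ and $x$,
\[
\KL(\nu P_t\|\mu)\le(1+\varepsilon)e^{-(1-\varepsilon)t}\KL(\nu\|\mu),\qquad
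\TV(P_t(x,\cdot),\mu)\le(1+\varepsilon)e^{-(1-\varepsilon)t}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Optimality of the Contraction Factor}

\begin{theorem}[Optimal Contraction]
\label{thm:optimal}
Fix $d\ge2$ and $t>0$. With infima over admissible $W$, and with $\mu$ ranging over the targets of Assumption~\ref{as:target},
\[
\inf_W\eta_W(t)=e^{-t}\ \text{ for every }\mu,\qquad\qquad\sup_\mu\,\inf_W\eta_W^{\KL}(t)=e^{-t}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Maximizing the spectral gap does not achieve the first value. For the standard Gaussian, $W=I$ has the optimal gap but $\eta_W(t)=1$ for all $t$.

\begin{remark}
The condition $d\ge2$ is necessary. Let $d=1$ and suppose that $\eta_W(t)<1$ for some $t$. Then the mean time to reach $0$ from $x>0$ is bounded in $x$. This time equals $\int_0^x\mu((y,\infty))/(pW)(y)\,dy$. Since $\int pW\le V$, the Cauchy--Schwarz inequality gives $\int_0^\infty\mu((y,\infty))^{1/2}dy<\infty$. A tail of order $(y\log y)^{-2}$ has finite variance and violates this condition.
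\end{remark}

\section{Optimization of the Diffusion Matrix: Log-Sobolev Inequality}
\label{sec:lsi}
We now ask what happens when the prefactor $1+\varepsilon$ must equal one.

\subsection{Objective Function}
\begin{definition}[Log-Sobolev Cost]
Let $\Lambda(\mu)$ be the infimum of $\E_\mu[\tr W]$ over diffusion matrices satisfying
\begin{equation}
\label{eq:lsi}
\Ent_\mu(f^2)\le2\int\nabla f^TW\nabla f\,d\mu\qquad\text{for all }f\in C_c^\infty(\R^d).
\end{equation}
\end{definition}

The bound $\eta_W^{\KL}(t)\le e^{-2t}$ holds for all $t$ if and only if \eqref{eq:lsi} holds \citep[Theorem 5.2.1]{bgl}. Rescaling time gives
\begin{equation}
\label{eq:rate}
\sup\big\{\alpha\ge0:\ \text{some admissible $W$ has }\eta_W^{\KL}(t)\le e^{-\alpha t}\text{ for all }t\big\}=\frac{2V}{\Lambda(\mu)} .
\end{equation}

\subsection{Value of the Objective}
By an \textit{experiment} we mean a conditional distribution $q(y|x)$ on a finite set of outcomes such that each $\sqrt{q(y|\cdot)}$ is Lipschitz. Its Fisher information matrix is $\mathcal I(x)=4\sum_y\nabla\sqrt{q(y|x)}\,\nabla\sqrt{q(y|x)}^{\,T}$. Let $\|\mathcal I\|_\infty$ be the essential supremum of its largest eigenvalue. A log-Sobolev inequality for the prior is known to bound mutual information by Fisher information; see \citet{aras}. After optimization over $W$, this bound is tight.

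\begin{theorem}[Exact Log-Sobolev Cost]
\label{thm:dual}
With $X\sim\mu$ and $Y\sim q(\cdot|X)$,
\[
\Lambda(\mu)=\sup_{q:\ \|\mathcal I\|_\infty>0}\ \frac{2\,I(X;Y)}{\|\mathcal I\|_\infty}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lsi}.
\end{proof}

\subsection{Dependence on Tails and Dimension}

\begin{theorem}[Moment Bounds]
\label{thm:upper}
There is a universal constant $C$ such that, in every dimension,
\[
\max\Big\{V,\ \tfrac12\Ent_\mu(|x|^2)\Big\}\le\Lambda(\mu)\le C\Big(\sum_{k=1}^dk\lambda_k+\Ent_\mu(|x|^2)\Big).
\]
In particular, $\Lambda(\mu)<\infty$ if and only if $\E_\mu[|X|^2\log(1+|X|)]<\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lsi}.
\end{proof}

\begin{theorem}[Sharpness for Every Covariance]
\label{thm:lower}
There is a universal $c>0$ with the following property. For every positive definite $\Sigma$, some centered finite Gaussian mixture $\mu$ with covariance $\Sigma$ satisfies $\Ent_\mu(|x|^2)\le V$ and $\Lambda(\mu)\ge c\sum_kk\lambda_k$.
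\end{theorem}
\begin{proof}
See Appendix~\ref{app:lsi}.
\end{proof}

Among targets with covariance $\Sigma$ and $\Ent_\mu(|x|^2)\le V$, the worst value of the rate \eqref{eq:rate} therefore has order $\sum_k\lambda_k/\sum_kk\lambda_k$. For $\Sigma=I$ this order is $1/d$, and for heavier tails the rate can be zero. The prefactor in Theorem~\ref{thm:main} thus cannot be removed.

\section{Conclusion}
In dimension at least two, the budget that gives a unit spectral gap also gives contraction arbitrarily close to $e^{-t}$ in every $f$-divergence, and this factor is optimal. A log-Sobolev inequality is more expensive: it needs a logarithmically stronger moment and can cost a further factor of order $d$. These results concern continuous time. The matrices we construct depend on the target and vary on very fine scales, and we make no claim about the cost of computing or discretizing them. It would be useful to know how much of Theorem~\ref{thm:main} survives a constraint on the derivatives of $W$.

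\appendix
\section{Proofs of Lemmas and Theorems}
\label{app}

\subsection{Auxiliary Lemmas}
Both of our constructions first produce measures, which we smooth by averaging over diffeomorphisms in the manner of \citet{derham}. Fix a smooth radial probability density $\psi$ that is positive exactly on the open unit ball. For a smooth $w:\R^d\to[0,1]$ with $|\nabla w|\le1/2$, the maps
\[
\Phi_\xi(x)=x+w(x)\xi,\qquad|\xi|\le1,
\]
are diffeomorphisms with $D\Phi_\xi=I+\xi\nabla w^T$. They fix $\{w=0\}$ pointwise. We call $w$ \textit{sufficiently small} if $w+|\nabla w|$ lies below a suitable positive continuous function. Summing bump functions with small coefficients gives such a $w$ whose zero set is empty, or is any prescribed closed ball.

\begin{lemma}
\label{lem:smooth}
(a) Let $N$ be a finite measure, and let $A(x,\xi)$ be a vector- or matrix-valued polynomial in $\xi$ with bounded measurable coefficients. Then $\int(\Phi_\xi)_\#(A(\cdot,\xi)N)\,\psi(\xi)\,d\xi$ has a smooth density on $\{w>0\}$.

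(b) Let $q$ be a positive continuous density and $\delta>0$. If $w$ is sufficiently small, then $(\Phi_\xi)_\#q\ge e^{-\delta}q$ for all $|\xi|\le1$.
\end{lemma}
\begin{proof}
The density in (a) is
\[
z\mapsto\int_{\{w>0\}} A\Big(x,\frac{z-x}{w(x)}\Big)\,\psi\Big(\frac{z-x}{w(x)}\Big)\,w(x)^{-d}\,N(dx).
\]
The integrand vanishes unless $|z-x|\le w(x)$, in which case $w(x)\ge2w(z)/3$. We may therefore differentiate under the integral. Part (b) holds because the pushforward has density $q(x)/\det D\Phi_\xi(x)$ at $\Phi_\xi(x)$.
\end{proof}

\begin{lemma}
\label{lem:measure}
Let $M$ be a finite positive semidefinite matrix-valued measure such that $\Ent_\mu(f^2)\le2\int\nabla f^T\,dM\,\nabla f$ for all $f\in C_c^\infty$. Then $\Lambda(\mu)\le\tr M(\R^d)$.
\end{lemma}
\begin{proof}
Take $w>0$ with $|\nabla w|\le\delta$ and $\mu\le e^\delta(\Phi_\xi)_\#\mu$. The comparison of \citet{holley} states that $\Ent_\mu\le e^\delta\Ent_{\mu'}$ whenever $\mu\le e^\delta\mu'$. Hence
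\[
\Ent_\mu(f^2)\le e^\delta\Ent_\mu(f^2\circ\Phi_\xi)\le2e^\delta\int\nabla f^T\,dM_\xi\,\nabla f,\qquad M_\xi=(\Phi_\xi)_\#(D\Phi_\xi\,M\,D\Phi_\xi^T).
\]
By Lemma~\ref{lem:smooth}, $\int M_\xi\,\psi(\xi)\,d\xi$ has a smooth density $\bar M$. The diffusion matrix $e^\delta\bar M/p+\delta I$ satisfies \eqref{eq:lsi} and has cost at most $e^\delta(1+\delta)^2\tr M(\R^d)+\delta d$. Let $\delta\to0$.
\end{proof}

\subsection{Speed Limit and Regeneration}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Up to explosion, \eqref{eq:sde} is the $\mu$-symmetric diffusion associated with the closure of $\cE$ on $C_c^\infty$. By local ellipticity, $P_tg$ is smooth for $t>0$ and bounded $g$. Take cutoffs $0\le\chi_R\le1$ in $C_c^\infty$ that equal one on $B_R$ and satisfy $|\nabla\chi_R|\le1/R$. Then $\cE(\chi_R,\chi_R)\le R^{-2}\E_\mu[\tr W]\to0$. So the constant $1$ lies in the form domain and has zero energy, which gives $P_t1=1$. Likewise $\chi_Rf\to f$ in the form norm for bounded smooth $f$ of finite energy. Truncation covers unbounded $f\in L^2(\mu)$.

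Now let $W$ be admissible. The spectral measures of $x_1,\dots,x_d$ with respect to $-L$ sum to a measure with mass $V$ and first moment $\sum_i\cE(x_i,x_i)\le V$. Jensen's inequality gives the first part of \eqref{eq:speed}. Hence the norm of $P_t$ on centered functions in $L^2(\mu)$ is at least $e^{-t}$. For bounded centered $g$ we also have $\|P_t^ng\|_2\le2\eta_W(t)^n\|g\|_\infty$ for all $n$. By the spectral theorem and density, this norm is at most $\eta_W(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regen}]
Fix a measurable $g:\R^d\to[0,1]$, and write $v_t=P_tg$ and $\bar g=\E_\mu[g]$. The constant $C$ depends only on $\mu$.

\textit{Equilibrium from the small ball:}
Integrate the divergence equation against $\chi_Rv_t$ and let $R\to\infty$. By Lemma~\ref{lem:basic},
\[
\int(\sigma-\rho)v_t\,dx=\cE(\varphi,v_t)=-\int(\varphi-\E_\mu\varphi)\,Lv_t\,d\mu .
\]
The spectral theorem gives $\|Lv_t\|_2\le1/t$, so the right side is at most $\delta/t$ in absolute value. Condition 2 gives $0\le\int\sigma v_t-\bar g\le\delta$ and $1\le m\le1+\delta$. Therefore
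\[
\Big|\frac1m\int\rho v_t\,dx-\bar g\Big|\le2\delta+\frac\delta t .
\]
By Condition 3, the function $\tilde v(s,y)=v_{a^{d+1}s}(ay)$ solves $p(ay)\partial_s\tilde v=\Delta_y\tilde v$ in the unit ball, and it takes values in $[0,1]$. The coefficient $p(ay)$ is bounded below and bounded in $C^1$, uniformly in $a\le1$. The interior Schauder estimate gives $|\nabla_y\tilde v|\le C$ for $|y|\le1/2$ and $s\ge1$. Thus $v_t$ varies by at most $C\delta$ on $B_{\delta a}$ once $t\ge a^{d+1}$. This ball contains the support of $\rho$, so
\begin{equation}
\label{eq:hub}
|v_t(x)-\bar g|\le C\sqrt\delta\qquad\text{for }x\in B_{\delta a},\ t\ge\sqrt\delta .
\end{equation}

\textit{Time to reach the small ball:}
Let $\tau$ be the hitting time of $B_{\delta a}$. Outside this ball $L\varphi=-\sigma/p$. This is at most $-\varphi/(1+\delta)$, and it is at most $-1/\delta$ where $\varphi<1$. It\^o's formula and localization give, for every starting point $x$,
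\[
\E_x[\varphi(X_s);\tau>s]\le(1+\delta)e^{-s/(1+\delta)},\qquad
\E_x\int_0^\tau\mathbf 1\{\varphi(X_s)<1\}\,ds\le\delta(1+\delta).
\]
We also have $\PP_x(\tau>s)\le\E_x[\varphi(X_s);\tau>s]+\PP_x(\tau>s,\varphi(X_s)<1)$. For $t\ge2\sqrt\delta$, averaging over $s\in[t-2\sqrt\delta,t-\sqrt\delta]$ yields
\begin{equation}
\label{eq:hit}
\PP_x(\tau>t-\sqrt\delta)\le(1+\delta)e^{-(t-2\sqrt\delta)/(1+\delta)}+2\sqrt\delta\le e^{-t}+C\sqrt\delta .
\end{equation}

\textit{Contraction:}
The strong Markov property at $\tau$, with \eqref{eq:hub} and \eqref{eq:hit}, gives $P_tg(x)\ge(1-e^{-t})\bar g-C\sqrt\delta$. Applied to $1-g$ at another point $x'$, it gives $1-P_tg(x')\ge(1-e^{-t})(1-\bar g)-C\sqrt\delta$. Adding the two shows that $P_tg(x')-P_tg(x)\le e^{-t}+C\sqrt\delta$. For $t<2\sqrt\delta$ the claim is trivial.
\end{proof}

\subsection{Contraction Theorems}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
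We choose a small $\delta$, then large $n$ and $K$, then a small $a$, and finally the smoothing function $w$. The constant $C$ depends only on $\mu$. Terms written $O(a)$ may also depend on $\delta,n,K$.

\textit{Choice of the valleys:}
Given an orthonormal frame and an integer $n$, write $(x_1,x_2)=(u\cos\omega,u\sin\omega)$ with $u\ge0$. Define
\[
h(x)=u|\sin n\omega|,\qquad\ell(x)=\min\big\{Kh(x),\ Ku|\cos n\omega|,\ |x|/\delta^4\big\},\qquad E=\{\ell<2\},
\]
and put $R(r)=r(1+r)^2/\delta$. We claim that $n$, $K$ and the frame can be chosen so that
\begin{equation}
\label{eq:frame}
\frac1{\delta^2}\int_E\big(1+R(|x|)\big)\,d\mu+\frac1{\delta^2n^2}\int|x|^2\log\frac2{|\cos n\omega|}\,d\mu\le1 .
\end{equation}
Draw the frame uniformly at random. For fixed $x\ne0$, the angle $\omega$ is uniform and independent of $u$, and $\E[1/u]\le C/|x|$. The second term of \eqref{eq:frame} therefore has expectation at most $C/(\delta n)^2$. For $|x|\ge2\delta^4$ we have $\PP(x\in E)\le\min\{1,C/(K|x|)\}$, uniformly in $n$. Since $R(|x|)/|x|$ is integrable, these points contribute $o(1)$ to the expected first term as $K\to\infty$. The ball $B_{2\delta^4}$ contributes at most $C\delta^{4d-2}$. The total expectation is thus below one for small $\delta$ and large $n,K$. Fix a frame satisfying \eqref{eq:frame}.

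\textit{Construction of the source and the sink:}
Let $\chi=\min\{1,(2-\ell)_+\}$ and $\sigma_1=e^\delta(1+\chi/\delta)p$. Increase $\sigma_1$ inside $B_{4a}$ to a continuous function $\sigma_0$ that is constant on $B_{3a}$, keeping it bounded on $B_{4a}$ uniformly in $a$. By \eqref{eq:frame}, its integral $m$ satisfies $1\le m\le1+C\delta$ for small $a$. Put
\[
\rho(x)=m(\delta a)^{-d}\psi\big(x/(\delta a)\big).
\]
On $B_{2a}$, let $J_0$ be the smooth rotationally symmetric radial field with $\nabla\cdot J_0=\rho-\sigma_0$. Its flux through the sphere of radius $r$ is $\int_{B_r}(\rho-\sigma_0)$. For small $a$, this flux is positive on $(0,2a]$ and lies between $m/2$ and $m$ on $[a,2a]$. Consequently $a^{d-1}|J_0|$ is bounded above on $B_{2a}$ and bounded away from zero on $B_{2a}\setminus B_a$, uniformly in $a$.

\textit{Construction of $\varphi$:}
Define $b$ by $b(0)=0$ and
\[
b'(r)=a^{d-1}|J_0|(r)\quad(r\le a),\qquad b'(r)=\frac{\delta}{(1+r)^2}\quad(r\ge2a),
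\]
using a smooth convex combination of the two expressions on $[a,2a]$. Then $b(|x|)$ is smooth, $b'(r)>0$ for $r>0$, and $0\le b\le\delta+O(a)\le2\delta$.

Take smooth nondecreasing functions $S,T$ on $[0,\infty)$ such that $S(s)=s$ on $[0,1]$, $S\le1+\delta$, $T=0$ on $[0,1/2]$, and $T=1$ on $[1,\infty)$. Set
\begin{equation}
\label{eq:phi}
\varphi(x)=T\Big(\frac{Kh(x)|x|}{\delta^4}\Big)\Big(S(Kh(x))+\delta|\sin n\omega|\Big)+b(|x|).
\end{equation}
The first term vanishes on a neighborhood of $\{h=0\}$, so $\varphi$ is smooth. That term also vanishes on $B_{4a}$ for small $a$, and it is nondecreasing along every ray from the origin. Hence $\partial_r\varphi\ge b'(r)$. We have $0\le\varphi\le1+4\delta$, and $\varphi\ge1$ wherever $\ell\ge1$. In particular $\chi=1$ on $\{\varphi<1\}$, and
\begin{equation}
\label{eq:varphi}
\Var_\mu(\varphi)\le\E_\mu[(\varphi-1)^2]\le16\delta^2+\mu(E)\le17\delta^2 .
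\end{equation}

\textit{Construction of the paths:}
For each $x$ with $r=|x|>a$ we define a path $\gamma_x$ from $\partial B_a$ to $x$ along which $\varphi$ increases. In arclength, its \textit{action} is
\[
\mathcal A(\gamma_x)=\int\frac{ds}{(\varphi\circ\gamma_x)'(s)} .
\]
If $r\le3a$, the path is radial and its action is $O(a)$.

If $r>3a$, we first assign to $x$ a point $y$ with $|y|=r$. For $x\in E$ we take $y=x$. For $x\notin E$ we rotate $x$ in the $(x_1,x_2)$-plane, in the direction of decreasing $|\sin n\omega|$, and let $y$ be the first point with $Kh(y)=1$. The path has three parts.
\begin{enumerate}
\item It starts at a uniformly random point of $\partial B_a$ and runs radially to radius $2a$. While its radius increases from $2a$ to $3a$, its direction turns at a constant rate along a shortest great-circle arc to $y/r$. Here $\varphi=b(|\cdot|)$ and $dr/ds\ge(1+9\pi^2)^{-1/2}$, so the action is $O(a)$.
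\item It runs radially to $y$. Since $\partial_r\varphi\ge b'$, the action of this part up to radius $s$ is at most $R(s)$. When $x\notin E$ there is a better bound. At radius $s$ on this ray we have $Kh=s/r$. For $s\ge\delta^2\sqrt r$ the factor $T$ in \eqref{eq:phi} therefore equals one, and $\partial_s\varphi\ge1/r$. The action is then at most
\[
r^2+R(\delta^2\sqrt r)\le r^2+4\delta(1+r^2).
\]
\item If $x\notin E$, it follows the circular arc from $y$ to $x$. On this arc $T=1$, the speed per unit angle is $u$, and $\varphi$ increases by at least $\delta n|\cos n\omega|$ per unit angle. Since $\int_0^\theta\sec\le\log(2/\cos\theta)$, the action is at most
\[
\frac{r^2}{\delta n^2}\log\frac2{|\cos n\omega(x)|}.
\]
\end{enumerate}
Off $E$ we have $\sigma_0=e^\delta p$, and on $E$ we have $\sigma_1\le Cp/\delta$. With \eqref{eq:frame}, the three bounds give, for small $a$,
\begin{equation}
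\label{eq:action}
\int_{|x|>a}\E[\mathcal A(\gamma_x)]\,\sigma_0(x)\,dx\le V+C\delta .
\end{equation}

Let $N(dx,dv)$ be the arclength measure of positions and unit tangents of these paths, averaged over the random start and weighted by $\sigma_0$ at the endpoint. It is finite, because $\gamma_x$ has length at most $C(1+|x|)$. It gives positive mass to every nonempty open set of positions outside $B_a$. The left side of \eqref{eq:action} equals $\int(v\cdot\nabla\varphi(x))^{-1}dN$.

On each bounded set of positions, $v\cdot\nabla\varphi(x)$ is bounded away from zero along all the paths. For radial pieces and for the first part, this follows from $b'>0$. On the circular arcs $Ku|\cos n\omega|\ge2$, because this holds at the endpoint and $|\cos n\omega|$ decreases along the arc. Hence $v\cdot\nabla\varphi\ge2\delta n/(Ku^2)$ there.

\textit{Construction of the flux:}
Outside $B_a$, define $J_0$ to be the vector measure $\int v\,N(\cdot,dv)$. The starting points of the paths are uniform on $\partial B_a$, and their total mass is the flux of the radial field through that sphere. The endpoints have density $\sigma_0$. Thus $\nabla\cdot J_0=\rho-\sigma_0$ as distributions on $\R^d$. By symmetry, the two definitions of $J_0$ agree on $a<|x|<2a$.

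Take a sufficiently small $w$ with zero set $B_a$, and put
\[
J=\int(\Phi_\xi)_\#(D\Phi_\xi\,J_0)\,\psi(\xi)\,d\xi,\qquad\sigma=\int(\Phi_\xi)_\#\sigma_0\,\psi(\xi)\,d\xi .
\]
The field $J$ is smooth outside $B_a$ by Lemma~\ref{lem:smooth}. It is smooth on a neighborhood of $B_a$ because $J_0$ is, and it equals $J_0$ on $B_a$. Testing the equation for $J_0$ against $f\circ\Phi_\xi$ shows that $\nabla\cdot J=\rho-\sigma$. Lemma~\ref{lem:smooth} also gives
\begin{equation}
\label{eq:sigma}
\sigma\ge(1+\chi/\delta)p .
\end{equation}
The local lower bound on $v\cdot\nabla\varphi$ lets us choose $w$ so that $v'=D\Phi_\xi(x)v$ satisfies
\[
0<\frac{|v'|^2}{v'\cdot\nabla\varphi(\Phi_\xi(x))}\le\frac{1+\delta}{v\cdot\nabla\varphi(x)}
\]
for all $|\xi|\le1$ and $N$-almost all $(x,v)$. At each $z\notin B_a$, the vector $J(z)$ is an integral of such vectors $v'$, with $\Phi_\xi(x)=z$, against a nonzero positive measure. Hence $J\cdot\nabla\varphi>0$ at $z$. The Cauchy--Schwarz inequality gives $|\int v'|^2\le(\int v'\cdot\nabla\varphi)\int|v'|^2/(v'\cdot\nabla\varphi)$. Integrating over $z$ and using \eqref{eq:action}, we obtain
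\begin{equation}
\label{eq:cost}
\int_{|z|>a}\frac{|J|^2}{J\cdot\nabla\varphi}\,dz\le(1+\delta)\int\frac{dN}{v\cdot\nabla\varphi}\le V+C\delta .
\end{equation}
Moreover, $\int_{|z|>a}J\cdot\nabla\varphi$ is the total increase of $\varphi$ along the paths $\Phi_\xi\circ\gamma_x$, which is at most $m(1+4\delta)$.

\textit{Construction of $W$:}
Choose a smooth $\beta>0$ with $\beta=a^{1-d}$ on $B_a$ and $\int\beta=O(a)$. Define $M$ on $\R^d\setminus\{0\}$ by \eqref{eq:matrix}. On $B_a$ we have $J=a^{1-d}\nabla\varphi$, so $M=a^{1-d}I$ there, and $M$ extends smoothly to the origin. Set $W=M/p$. By Lemma~\ref{lem:matrix} and \eqref{eq:cost}, its cost is at most $V+C\delta$ for small $a$. Also $\nabla\cdot(pW\nabla\varphi)=\rho-\sigma$ and $\cE(\varphi,\varphi)=\int J\cdot\nabla\varphi<\infty$.

By \eqref{eq:varphi} and \eqref{eq:sigma}, the hypotheses of Lemma~\ref{lem:regen} hold with $C\delta$ in place of $\delta$. Thus $\eta_W(t)\le e^{-t}+C\sqrt\delta$ for all $t$. Multiplying $W$ by $V/(V+C\delta)$ makes it admissible and preserves this bound with a larger $C$.

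Finally, let $t_0=\log(1+\varepsilon)$ and take $\delta$ so small that $\eta_W(t_0)\le e^{-(1-\varepsilon)t_0}$. Submultiplicativity gives
\[
\eta_W(t)\le\eta_W(t_0)^{\lfloor t/t_0\rfloor}\le(1+\varepsilon)e^{-(1-\varepsilon)t}.
\]
The remaining assertions follow from \eqref{eq:sdpi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Theorem~\ref{thm:main} gives both upper bounds, and Lemma~\ref{lem:basic} gives the lower bound on $\eta_W$.

For the lower bound on $\eta_W^{\KL}$, let $\mu$ be the law of $X=D(\zeta-q)e_1+Z$. Here $\zeta$ is Bernoulli with mean $q$, and $Z$ is an independent standard Gaussian vector. Put $A=\{x_1>D(1/2-q)\}$ and $\nu=\mu(\cdot\,|A)$. As $D\to\infty$,
\[
\mu(A)\to q,\qquad V/D^2\to q(1-q),\qquad\big\|X/D-(\mathbf 1_A(X)-\mu(A))e_1\big\|_{L^2}\to0 .
\]
Since $P_t$ is a contraction of $L^2(\mu)$, \eqref{eq:speed} implies, uniformly over admissible $W$,
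\[
\int\mathbf 1_AP_t\mathbf 1_A\,d\mu-\mu(A)^2\ge q(1-q)e^{-t}-o(1).
\]
Hence $\nu P_t(A)\ge q+(1-q)e^{-t}-o(1)\ge e^{-t}$ for large $D$. Data processing through $\mathbf 1_A$ gives
\[
\KL(\nu P_t\|\mu)\ge e^{-t}\log\frac1{\mu(A)}-\log2,\qquad\text{while}\qquad\KL(\nu\|\mu)=\log\frac1{\mu(A)} .
\]
Let $D\to\infty$ and then $q\to0$.
\end{proof}

\subsection{Log-Sobolev Theorems}
\label{app:lsi}
For $W$ of finite cost, \eqref{eq:lsi} extends to all Lipschitz functions by mollification, cutoff and truncation. Summing it over finitely many Lipschitz functions shows that
\begin{equation}
\label{eq:weak}
\Lambda(\mu)\ge\frac12\sum_i\Ent_\mu(f_i^2)\qquad\text{whenever }\sum_i\nabla f_i\nabla f_i^T\preceq I\text{ almost everywhere}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
We have $I(X;Y)=\sum_y\Ent_\mu(q(y|\cdot))$. Applying \eqref{eq:weak} to $f_y=2\sqrt{q(y|\cdot)/\|\mathcal I\|_\infty}$ shows that $\Lambda(\mu)$ is at least the supremum in the theorem.

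Let $\Lambda^*$ be the supremum of the right side of \eqref{eq:weak} over finite families in $C_c^\infty$ obeying its constraint. Given such a family and a small $s>0$, set $q(i|x)=sf_i(x)^2$, and give the remaining probability to one additional outcome. Then $I(X;Y)\ge s\sum_i\Ent_\mu(f_i^2)$ and $\|\mathcal I\|_\infty\le4s+O(s^2)$. So the supremum in the theorem is at least $\Lambda^*$.

It remains to prove $\Lambda(\mu)\le\Lambda^*$ when $\Lambda^*<\infty$. Let $\mathcal M$ be the convex, weak-$*$ compact set of positive semidefinite matrix-valued measures with total trace at most $\Lambda^*$. Take any $f_1,\dots,f_k\in C_c^\infty$ and any probability vector $\alpha$. By homogeneity and the definition of $\Lambda^*$,
\[
\max_{M\in\mathcal M}\ 2\sum_i\alpha_i\int\nabla f_i^T\,dM\,\nabla f_i
=2\Lambda^*\max_x\lambda_{\max}\Big(\sum_i\alpha_i\nabla f_i\nabla f_i^T(x)\Big)\ge\sum_i\alpha_i\Ent_\mu(f_i^2).
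\]
The minimax theorem yields a single $M\in\mathcal M$ with $\Ent_\mu(f_i^2)\le2\int\nabla f_i^T\,dM\,\nabla f_i$ for each $i$. These conditions are weak-$*$ closed. By compactness, some $M\in\mathcal M$ satisfies them for all $f\in C_c^\infty$, and Lemma~\ref{lem:measure} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Inequality \eqref{eq:lsi} implies $\Var_\mu(f)\le\cE(f,f)$. Summing over the coordinate functions gives $\Lambda(\mu)\ge V$. Taking $f=|x|$ in \eqref{eq:weak} gives the other lower bound.

The upper bound combines a path argument \citep{diaconis} with a chaining construction of the kind used for ellipsoids \citep{talagrand}. In this proof $C$ is universal.

\textit{A bound from nested partitions:}
Consider successively finer countable partitions, starting from $\{\R^d\}$, such that the cells containing any given point have diameters tending to zero. Discard null cells, and write $\mu_A=\mu(\cdot\,|A)$. Let a cell $A$ have children $A_i$ with $\pi_i=\mu_A(A_i)$. For $f\in C_c^\infty$, put $g_i=\|f\|_{L^2(\mu_{A_i})}$ and $\bar g=\sum_i\pi_ig_i$.

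The lemma of \citet{rothaus} states that $\Ent_\pi(g^2)\le\Ent_\pi((g-\bar g)^2)+2\Var_\pi(g)$. Since $\pi_i(g_i-\bar g)^2\le\Var_\pi(g)$, it gives
\[
\Ent_\pi(g^2)\le\sum_i\pi_i\Big(2+\log\frac1{\pi_i}\Big)(g_i-\bar g)^2 .
\]
By Jensen's inequality and the triangle inequality in $L^2$,
\[
(g_i-\bar g)^2\le\sum_l\pi_l(g_i-g_l)^2\le\iint(f(x)-f(y))^2\,\mu_{A_i}(dx)\,\mu_A(dy).
\]
The quantities $\mu(A)\Ent_\pi(g^2)$ sum over all cells to $\Ent_\mu(f^2)$, by telescoping and bounded convergence. Therefore
\[
\Ent_\mu(f^2)\le\iint(f(x)-f(y))^2\,dQ,\qquad
Q=\sum_A\sum_i\mu(A_i)\Big(2+\log\frac{\mu(A)}{\mu(A_i)}\Big)\mu_{A_i}\otimes\mu_A .
\]
Next, $(f(x)-f(y))^2\le\int_0^1\big((x-y)\cdot\nabla f(sx+(1-s)y)\big)^2ds$. Spread the matrix $\frac12(x-y)(x-y)^T$ uniformly over the segment $[x,y]$ and integrate against $Q$. Lemma~\ref{lem:measure} then gives
\begin{equation}
\label{eq:tree}
\Lambda(\mu)\le\frac12\iint|x-y|^2\,dQ .
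\end{equation}

\textit{The first split:}
Let $n(x)$ be the least integer $n\ge0$ with $|x|\le2^n\sqrt V$. Partition $\R^d$ by its value, and call the resulting cells level $0$. Write $\iota(x)$ for minus the logarithm of the mass of the cell containing $x$. This split contributes $\E[(|X|^2+V)(2+\iota(X))]$ to the integral in \eqref{eq:tree}.

The function $G=\iota-(n+1)\log2$ satisfies $\E[e^G]\le1$. The variational formula for entropy gives $\E[G]\le0$ and $\E[|X|^2G]\le\Ent_\mu(|x|^2)$. Furthermore,
\[
n(x)\le1+\log_+\frac{|x|^2}V,\qquad\E\Big[(|X|^2+V)\log_+\frac{|X|^2}V\Big]\le\Ent_\mu(|x|^2)+2V .
\]
The contribution is therefore at most $C(V+\Ent_\mu(|x|^2))$.

\textit{The remaining splits:}
Use coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For $j\ge0$, let $\Pi_j$ project onto the coordinates of index less than $2^j$, and let $t_j(x)=|x-\Pi_jx|$. Put $r_0(x)=2^{n(x)}\sqrt V$. Set $r_{j+1}=r_j/2$ if $t_{j+1}\le r_j/2$, and $r_{j+1}=r_j$ otherwise. By induction $t_j\le r_j$.

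We construct cells of level $j$ on which $r_j$ is constant and whose images under $\Pi_j$ lie in balls of radius $r_j$. Level $0$ has this property. Any such cell lies in a ball of radius $2r_j$. By the volume bound for covering numbers, its image under $\Pi_{j+1}$ is covered by at most $9^{2^{j+1}}$ balls of radius $r_j/2$. Split the cell according to the first of these balls that contains $\Pi_{j+1}x$, and according to the value of $r_{j+1}$. This produces level $j+1$.

A cell of level $j$ has diameter at most $4r_j$ and at most $2\cdot9^{2^{j+1}}$ children. Shannon entropy is at most the logarithm of the number of outcomes, so splitting level $j$ contributes at most $C2^j\E[r_j^2]$ to \eqref{eq:tree}.

Once $2^j>d$ we have $t_j=0$, and $r_j$ halves at each step. So the diameters tend to zero, and $\sum_j2^jr_j^2$ is finite at every point. Summing the inequality $r_{j+1}^2\le r_j^2/4+4t_{j+1}^2$ with weights $2^{j+1}$ gives
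\[
\sum_{j\ge0}2^jr_j^2\le2r_0^2+8\sum_{j\ge1}2^jt_j^2\le2V+8|x|^2+16\sum_kkx_k^2 .
\]
The expectation of the right side is at most $26\sum_kk\lambda_k$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\textit{Construction of a code:}
We use the Gilbert--Varshamov argument. Draw a uniformly random binary matrix with $m=\lfloor n/10\rfloor$ rows and $n$ columns. By Hoeffding's inequality, the probability that some nontrivial combination of its rows has weight below $n/4$ is at most $2^me^{-n/8}$. The probability of a zero or repeated column is at most $n^22^{-m}$. For $n$ above a universal threshold, some matrix avoids both events. Written with signs, its row space consists of $2^m$ points of $\{-1,1\}^n$ at mutual Hamming distance at least $n/4$. A uniformly chosen point has centered and uncorrelated coordinates, because the columns are nonzero and distinct.

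\textit{Construction of the target:}
Fix a sufficiently large universal $j_0$. For each $j\ge j_0$ with $2^j\le d$, fill the block of coordinates $2^{j-1}<k\le2^j$ with an independent uniform codeword of length $n_j=2^{j-1}$. Fill all other coordinates with independent signs. Multiply coordinate $k$ by $\sqrt{\lambda_k}$, and call the result $U$. Then $U$ is centered, has covariance $\Sigma$, and satisfies $|U|^2=V$.

Let $\mu_s$ be the law of $\sqrt{1-s^2}\,U+s\Sigma^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. This is a finite Gaussian mixture with covariance $\Sigma$, and $\Ent_{\mu_s}(|x|^2)\to0$ as $s\to0$.

\textit{Construction of the test functions:}
The scaled codewords of block $j$ are at mutual distance at least $2\theta_j$, where $\theta_j^2=n_j\lambda_{2^j}/4$. For each such codeword $z$, let $f_{j,z}(x)=(\theta_j-|x^{(j)}-z|)_+$, where $x^{(j)}$ is block $j$ of $x$. Within a block, at most one of these functions is positive at any point. Gradients from different blocks are orthogonal. The family therefore satisfies the constraint in \eqref{eq:weak}.

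The functions are bounded and continuous, so their entropies converge to those under the law of $U$ as $s\to0$. Hence, for a universal $c'>0$,
\[
\liminf_{s\to0}\Lambda(\mu_s)\ge\frac{\log2}2\sum_j\theta_j^2\lfloor n_j/10\rfloor\ge c'\sum_{j\ge j_0,\ 2^j\le d}4^j\lambda_{2^j}.
\]
Monotonicity of the eigenvalues gives $\sum_kk\lambda_k\le2\sum_{j\ge0,\,2^j\le d}4^j\lambda_{2^j}$. The terms with $j<j_0$ sum to at most $4^{j_0}V$, and $\Lambda(\mu_s)\ge V$ by Theorem~\ref{thm:upper}. Any sufficiently small $s$ gives the required target.
\end{proof}

\end{document}
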